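# When does iterated system GMM find the robust moments? Dynamic panel data models with large individual effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether re-estimating the weight matrix leads the system GMM estimator to the robust moments of Bun and Kleibergen (2022). We study the mean stationary panel autoregression with independent errors, a fixed number of periods $T\geq4$ and a fixed coefficient $|\theta_0|<1$. The variance $\sigma_\mu^2$ of the individual means diverges with the sample size $N$. Under two non-degeneracy conditions, both implied by covariance stationarity, the $k$ step estimator is efficient if and only if $\sigma_\mu^2=o(N^{1-1/k})$. When $\sigma_\mu^2/N\to\infty$, all iterates on a compact parameter space stay away from $\theta_0$ with limiting probability at least one half. If in addition $T=4$ and the errors are normal and covariance stationary, the fully iterated estimator converges in distribution to a fair coin toss between $\theta_0$ and an explicit value above one. The continuous updating estimator is efficient at every rate of divergence.

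JEL codes: C13, C23, C26

## 1 Introduction

Many empirical studies of dynamic panel data use the Generalized Method of Moments (GMM, Hansen (1982)) with the system (Sys) moment conditions of Arellano and Bover (1995) and Blundell and Bond (1998). These add level (Lev) conditions to the difference (Dif) conditions of Arellano and Bond (1991). The weight matrix is evaluated at a one step estimate, which gives the two step estimator. Repeating this update gives the $k$ step and iterated estimators, see Hansen et al. (1996). Under conventional asymptotics, every step from the second onwards has the same limiting distribution.

Bun and Kleibergen (2022), henceforth BK, show that the Sys sample moments diverge in certain directions when the initial observations have a large variance. Identification then rests on the remaining, robust, moments. They prove that, near the unit root, the KLM test of Kleibergen (2005) picks out these moments by itself. They note that it is hard to see how conventional GMM inference uses them. An efficient weight matrix should remove the weight from noisy moments, so we ask whether the Sys estimator finds the robust moments when we update often enough.

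We keep the autoregressive parameter fixed and let the variance $\sigma_\mu^2$ of the individual means grow with the number of individuals $N$. We assume independent errors, more than three time periods and two non-degeneracy conditions, which hold for covariance stationary data. The robust moments then identify the parameter globally and to first order. However, the combination of Sys moments that is robust depends on the parameter. Freezing the weight matrix freezes this combination, and the individual effects return as soon as the parameter moves. This has three consequences.

First, the $k$ step estimator is efficient exactly when $\sigma_\mu^2=o(N^{1-1/k})$. When $\sigma_\mu^2$ grows faster than $\sqrt N$ and slower than $N$, the two step estimator converges at rate $N/\sigma_\mu^2$ to a product of normal variables. The Hansen test then rejects the correct model with probability tending to one, yet the Wald test with the correction of Windmeijer (2005) remains valid.

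Second, when $\sigma_\mu^2$ grows faster than $N$, no number of iterations gives consistency. The fixed point near the true value repels the iterations with limiting probability one half. With four periods, normal covariance stationary errors and a true value of 0.5, the iterated estimator ends up near 0.5 in half of all large samples and near 1.14 in the other half.

Third, the failure is confined to the way the weight matrix is updated. The continuous updating estimator is efficient however fast $\sigma_\mu^2$ grows. So is one update of a $\sqrt N$-consistent estimator, provided that it uses the Jacobian estimator of the KLM statistic.

The closest earlier work is Kruiniger (2022). He shows that the one and two step Sys estimators can be inconsistent when the variance of the effects is unbounded relative to that of the errors, and he constructs a different two step estimator that is consistent. The inconsistency of the first two steps is thus his finding. To our knowledge, the effect of further steps has not been studied. Hayakawa (2007) and Bun and Windmeijer (2010) document the role of the variance ratio in finite samples. Dominitz and Sherman (2005) and Hansen and Lee (2021) analyze iterated estimators through contraction properties of the update, and Robinson (1988) counts the iterations that a slowly converging initial estimator requires. We use these ideas when $\sigma_\mu^2=o(N)$. Beyond that rate the update need not be a contraction, although the model is correctly specified.

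Section 2 defines the model and the estimators. Section 3 gives a representation of the update, from which Section 4 obtains the behavior of the estimators. Section 5 concludes and the Appendix contains all proofs. A dot denotes a derivative with respect to $\theta$, and $\Phi$ is the standard normal distribution function. Convergence in $C^1(U)$ means uniform convergence on $U$ of a function and its derivative.

## 2 System GMM with large individual effects

### 2.1 Model and moment conditions

For $i=1,\ldots,N$ and $t=2,\ldots,T$, let
$$y_{it}=(1-\theta_0)\mu_i+\theta_0y_{it-1}+u_{it},\qquad y_{i1}=\mu_i+u_{i1},\qquad \mu_i=\sigma_\mu\xi_i .$$
The deviations $x_{it}=y_{it}-\mu_i$ do not depend on $\mu_i$. We write $\sigma_t^2=\mathrm{var}(u_{it})$.

**Assumption 1.**

**a.** *$T\geq4$ and $\theta_0\in(-1,1)$ are fixed. The parameter space $\Theta$ is a compact interval with $\theta_0$ and $1$ in its interior.*

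**b.** *The vectors $(\xi_i,u_{i1},\ldots,u_{iT})$ are i.i.d. with a distribution that does not depend on $N$. Their elements are independent and have densities, zero means and finite fourth moments, and $E\xi_i^2=1$.*

**c.** *$\kappa=\sigma_2^2-\theta_0(1-\theta_0)\sigma_1^2\neq0$.*

**d.** *As $N\to\infty$, $\sigma_\mu\to\infty$ and $\lambda_N=\sigma_\mu/\sqrt N\to\lambda\in[0,\infty]$.*

Assumption 1c is a rank condition, since $E[x_{i2}\Delta y_{i2}]=\kappa$ and $E[\Delta y_{i2}\Delta y_{i3}]=-(1-\theta_0)\kappa$. It holds under covariance stationarity, by which we mean $\sigma_2^2=\cdots=\sigma_T^2=(1-\theta_0^2)\sigma_1^2$. The cases $\lambda=\infty$ and $\lambda=0$ correspond to Assumptions 2a and 2b of BK. They mostly let $\theta_0$ drift to one, while we use the fixed $\theta_0$ setting from the end of their Section 3.

Let $\varepsilon_{it}(\theta)=\Delta y_{it}-\theta\Delta y_{it-1}$. The vector $f_i(\theta)$ stacks the $K=\frac12(T+1)(T-2)$ Sys moment functions
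$$f^{Dif}_{i,st}(\theta)=y_{is}\varepsilon_{it}(\theta),\qquad f^{Lev}_{i,t}(\theta)=\Delta y_{it-1}(y_{it}-\theta y_{it-1}),\qquad t=3,\ldots,T,\quad s\leq t-2 .$$
Its derivative $q_i$ does not depend on $\theta$. The sample averages are $f_N(\theta)$ and $q_N$.

### 2.2 GMM estimators

The one step estimator $\hat\theta_1$ minimizes $f_N(\theta)'W_Nf_N(\theta)$ over $\Theta$, with $W_N=(\frac1N\sum_iZ_iHZ_i')^{-1}$. Here $Z_i=\mathrm{diag}(Z_i^{Dif},Z_i^{Lev})$ is the usual instrument matrix, with a row for each moment and a column for each equation. The matrix $H=\mathrm{diag}(H^{Dif},H^{Lev})$ is fixed and positive definite.

Later steps use the uncentered matrix $\hat V(\theta)=\frac1N\sum_if_i(\theta)f_i(\theta)'$. With the weight matrix frozen at $\hat V(\theta)^{-1}$, the GMM objective function is minimized by the *update*
$$M_N(\theta)=\theta-\frac{q_N'\hat V(\theta)^{-1}f_N(\theta)}{q_N'\hat V(\theta)^{-1}q_N}.\tag{1}$$
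The $k$ step estimator $\hat\theta_k$ is the point of $\Theta$ closest to $M_N(\hat\theta_{k-1})$. The iterated estimator is $\hat\theta_\infty=\lim_k\hat\theta_k$, when this limit exists. The Hansen statistic is $J_k=Nf_N(\hat\theta_k)'\hat V(\hat\theta_{k-1})^{-1}f_N(\hat\theta_k)$.

The conventional variance estimators for the first two steps are
$$\widehat{\mathrm{var}}_1=\frac{q_N'W_N\hat V(\hat\theta_1)W_Nq_N}{N(q_N'W_Nq_N)^2},\qquad \widehat{\mathrm{var}}_2=\frac1{Nq_N'\hat V(\hat\theta_1)^{-1}q_N}.$$
In terms of the update, the corrected estimator of Windmeijer (2005) is
$$\widehat{\mathrm{var}}_W=\big(1+2\dot M_N(\hat\theta_1)\big)\widehat{\mathrm{var}}_2+\dot M_N(\hat\theta_1)^2\,\widehat{\mathrm{var}}_1 .$$

## 3 Robust moments and the GMM update

The robust moments of BK are the combinations of Sys moments in which the level of the series cancels. We use the basis $g_i(\theta)=G(\theta)'f_i(\theta)$ that stacks a linear block and a quadratic block:
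$$\begin{aligned}&f^{Dif}_{i,st}(\theta)-f^{Dif}_{i,s-1,t}(\theta)=\Delta y_{is}\varepsilon_{it}(\theta),&&2\leq s\leq t-2,\\&f^{Lev}_{i,t+1}(\theta)-\theta f^{Lev}_{i,t}(\theta)-(1-\theta)f^{Dif}_{i,1t}(\theta),&&t=3,\ldots,T-1 .\end{aligned}\tag{2}$$

Let $\psi_{N,t}=N^{-1/2}\sum_i\xi_i\Delta y_{it}$. Let $b_N$ be zero in the linear block and have elements $\psi_{N,t}-\psi_{N,t-1}$ in the quadratic block. Let $f_N^x$ be $f_N$ computed from $x_{it}$ instead of $y_{it}$. Collecting the terms in $\mu_i$ gives, for all $\theta$ and $\theta^*$,
$$G(\theta)'f_N(\theta^*)=G(\theta)'f^x_N(\theta^*)+\lambda_N(\theta-\theta^*)b_N .\tag{3}$$
The last term vanishes at $\theta^*=\theta$, which is where the KLM statistic evaluates the moments. The update holds $\theta$ fixed and varies $\theta^*$. It therefore takes the noise $\lambda_Nb_N$ to be part of the Jacobian.

Define
$$\Omega(\theta)=E[g_i(\theta)g_i(\theta)'],\qquad j(\theta)=-G(\theta)'Eq_i,\qquad\text{so}\qquad Eg_i(\theta)=-(\theta-\theta_0)j(\theta).$$
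These do not depend on $N$. The linear block of $j(\theta)$ contains $-(1-\theta_0)\kappa\neq0$, so the robust moments identify $\theta_0$ globally and to first order. We write $\langle a_1,a_2\rangle_\theta=a_1'\Omega(\theta)^{-1}a_2$, with norm $\|\cdot\|_\theta$, and drop the argument $\theta$ when it equals $\theta_0$.

The GMM variance bound of the Sys moments converges to $\mathcal V=\|j\|^{-2}$, see Lemma 1 in the Appendix. We call $\hat\theta$ *efficient* if $\sqrt N(\hat\theta-\theta_0)\to_dN(0,\mathcal V)$.

By the central limit theorem, $\psi_N\to_d\psi$ and $N^{-1/2}\sum_ig_i(\theta_0)\to_d\zeta$ jointly. Both limits are non-degenerate normal vectors, and they are independent because $E\xi_i=0$. The limit of $b_N$ is $b=(0',\beta')'$, with $\beta=(\psi_t-\psi_{t-1})_{t=3}^{T-1}$. The contaminated Jacobian has direction
$$p(\theta)=j(\theta)+\lambda b\quad\text{if }\lambda<\infty,\qquad p(\theta)=b\quad\text{if }\lambda=\infty .$$

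**Theorem 1 (Representation of the update).** *Let Assumption 1 hold and let $U\subset\Theta$ be a compact interval that does not contain one.*

**a.** *If $\lambda<\infty$, then*
$$M_N(\theta)-\theta_0=\lambda_N\rho_N(\theta)(\theta-\theta_0)+N^{-1/2}\nu_N(\theta),\tag{4}$$
*where $\rho_N$ and $\nu_N$ converge jointly in distribution in $C^1(U)$. The limit of $\rho_N(\theta)$ is $\rho(\theta)=\langle p(\theta),b\rangle_\theta/\|p(\theta)\|_\theta^2$ and that of $\nu_N(\theta_0)$ is $\langle p,\zeta\rangle/\|p\|^2$.*

**b.** *If $\lambda=\infty$, then $\sup_{\theta\in\Theta}|M_N(\theta)-\theta|=O_p(1/\lambda_N)$ and, in distribution in $C^1(U)$,*
$$\lambda_N\big(M_N(\theta)-\theta\big)\to X(\theta)=-(\theta-\theta_0)\frac{\langle b,j(\theta)\rangle_\theta}{\|b\|^2_\theta}.\tag{5}$$

**Proof.** In the Appendix. ∎

When $\lambda=0$, each update multiplies the previous error by a random factor of order $\lambda_N$. When $\lambda=\infty$, the update takes a short step. Because $X$ is odd in $b$, this step is as likely to point away from $\theta_0$ as towards it.

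Let $w(\theta)$ be the quadratic block of $\Omega(\theta)^{-1}j(\theta)$, so that $\langle b,j(\theta)\rangle_\theta=\beta'w(\theta)$.

**Assumption 2.**

**a.** *$w(\theta_0)\neq0$.*

**b.** *$w(1)\neq0$, and no $\theta\in\Theta$ has $w(\theta)=\dot w(\theta)=0$.*

Assumption 2a says that the quadratic robust moments are not redundant given the linear ones. Assumption 2b is only needed to describe the full path of the iterations.

**Theorem 2.** *Let Assumption 1 hold.*

**a.** *If $\sigma_2^2=\cdots=\sigma_T^2$, then Assumption 2a holds.*

**b.** *If $T=4$ and the errors are normal and covariance stationary, then Assumptions 2a and 2b hold. With $r=(1-\theta_0)/2$, the scalar $w(\theta)$ has the sign of*
$$R(\theta)=(1-\theta)(1+\theta^2)+r(1+\theta^2-\theta^3)+2r^2\theta(2-\theta).\tag{6}$$
*This cubic has exactly one real root $\theta^\dagger$. The root is simple and exceeds one, and $R$ is positive to its left.*

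**Proof.** In the Appendix. ∎

## 4 Large sample behavior of iterated system GMM

### 4.1 A fixed number of steps

Let $\nu=\mathcal V\langle j,\zeta\rangle\sim N(0,\mathcal V)$ and $\eta_2=\mathcal V\beta'w(\theta_0)$. Lemma 2 in the Appendix shows that, when $\lambda=0$, $(\hat\theta_1-\theta_0)/\lambda_N$ converges to a linear function $\eta_1$ of $\psi$. Under Assumption 2a, both $\eta_1$ and $\eta_2$ are normal with mean zero and positive variance. The pair $(\eta_1,\eta_2)$ is independent of $\nu$.

**Theorem 3.** *Let Assumptions 1 and 2a hold with $\lambda=0$. Fix $k\geq2$ and let $\sqrt N\lambda_N^k\to\gamma\in[0,\infty]$.*

**a.** *If $\gamma<\infty$, then $\sqrt N(\hat\theta_k-\theta_0)\to_d\nu+\gamma\eta_1\eta_2^{k-1}$. If $\gamma=\infty$, then $\lambda_N^{-k}(\hat\theta_k-\theta_0)\to_d\eta_1\eta_2^{k-1}$.*

**b.** *If $\gamma=0$, then $J_k\to_d\chi^2(K-1)$. If $\gamma=\infty$, then $J_k\to_p\infty$.*

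**c.** *For $k=2$, $(\hat\theta_2-\theta_0)^2/\widehat{\mathrm{var}}_W\to_d\chi^2(1)$ both when $\gamma=0$ and when $\gamma=\infty$. In the latter case $(\hat\theta_2-\theta_0)^2/\widehat{\mathrm{var}}_2\to_p\infty$.*

**Corollary 1.** *Let Assumptions 1 and 2a hold and fix $k\geq2$. Then $\hat\theta_k$ is consistent if and only if $\sigma_\mu^2=o(N)$, and it is efficient if and only if $\sigma_\mu^2=o(N^{1-1/k})$.*

**Proof.** Both results are proved in the Appendix. ∎

The two step estimator thus loses efficiency once $\sigma_\mu^2$ is of order $\sqrt N$, long before the sample moments diverge. The third step moves this threshold to $N^{2/3}$ and the fourth to $N^{3/4}$.

Under conventional asymptotics for a correct model, the Windmeijer correction is of lower order, see Hwang et al. (2022). For $\sigma_\mu^2$ strictly between the orders $\sqrt N$ and $N$, it makes up the whole variance estimator. It then cancels the factor $\eta_2$ from the Wald statistic, which explains the $\chi^2$ limit for a non-normal estimator.

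### 4.2 The fixed point near the true value

Let $\tau^2=\mathrm{var}(\eta_2)$.

**Theorem 4.** *Let Assumptions 1 and 2a hold. With probability tending to one, $M_N$ has a fixed point $\theta_N^\circ$ closest to $\theta_0$.*

**a.** *$\sqrt N(\theta_N^\circ-\theta_0)\to_d\langle p,\zeta\rangle/\langle p,j\rangle$. Given $\psi$, this limit is normal with mean zero. Its conditional variance equals $\mathcal V$ if $\lambda=0$ and almost surely exceeds $\mathcal V$ if $\lambda>0$.*

**b.** *$P\big(\dot M_N(\theta_N^\circ)>1\big)\to\Phi\big(-1/(\lambda\tau)\big)$, read as zero for $\lambda=0$ and one half for $\lambda=\infty$.*

**c.** *If $\lambda=0$, then $\hat\theta_\infty=\theta_N^\circ$ with probability tending to one, so the iterated estimator is efficient.*

**Proof.** In the Appendix. ∎

A $\sqrt N$-consistent fixed point therefore exists at every rate of divergence. Part b gives the probability that the slope of the update exceeds one there, in which case the fixed point repels the iterations.

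### 4.3 The path of the iterations

When $\lambda=\infty$, equation (5) shows that the iterations are an Euler scheme with step length $1/\lambda_N$. The one step estimator converges to one, whatever the value of $\theta_0$. We therefore let $\vartheta(z)$ solve the random differential equation
$$\frac{d\vartheta}{dz}=X(\vartheta),\qquad\vartheta(0)=1,$$
stopped if it reaches the boundary of $\Theta$. The solution is monotone, so it has a limit $\vartheta(\infty)$.

**Theorem 5.** *Let Assumptions 1 and 2a hold with $\lambda=\infty$.*

**a.** *If $k_N=o(\lambda_N)$, then $\hat\theta_{k_N}\to_p1$. Moreover,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ P\Big(\inf_{k\geq1}|\hat\theta_k-\theta_0|<\epsilon\Big)\leq\frac12 .\tag{7}$$

**b.** *Let Assumption 2b also hold. If $k_N/\lambda_N\to z\in[0,\infty]$, then $\hat\theta_{k_N}\to_d\vartheta(z)$. The iterated estimator exists with probability tending to one and $\hat\theta_\infty\to_d\vartheta(\infty)$, where*
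$$P\big(\vartheta(\infty)=\theta_0\big)=P\big(\beta'w(\theta)>0\text{ for all }\theta\in[\theta_0,1]\big).$$

**Corollary 2.** *Let Assumption 1 hold with $\lambda=\infty$ and $T=4$, and let the errors be normal and covariance stationary. Suppose that $\theta^\dagger$ is interior to $\Theta$, or that the estimators are not restricted to $\Theta$ at all. Then $\hat\theta_\infty$ converges in distribution to a variable that equals $\theta_0$ and $\theta^\dagger$ with probability one half each.*

**Proof.** Both results are proved in the Appendix. ∎

The infimum in (7) covers all steps, so no stopping rule gives a consistent estimator, even if it depends on the data. For $\theta_0=0$, $0.5$ and $0.8$, the root $\theta^\dagger$ of (6) is approximately $1.28$, $1.14$ and $1.05$. The outcome of the coin toss is set by the sign of $\sum_i\mu_i(\Delta y_{i3}-\Delta y_{i2})$, a sum whose expectation is zero.

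### 4.4 Estimators that use the robust moments

The KLM statistic replaces $q_N$ by a Jacobian estimator whose uncentered version is
$$\hat D_N(\theta)=q_N-\Big[\frac1N\sum_iq_if_i(\theta)'\Big]\hat V(\theta)^{-1}f_N(\theta),$$
see Donald and Newey (2000) and Kleibergen (2005). Let $\bar\theta$ be any $\sqrt N$-consistent estimator, for example $\sum_i\Delta y_{i2}\Delta y_{i4}/\sum_i\Delta y_{i2}\Delta y_{i3}$. Let $\hat\theta_D$ be the update (1) at $\bar\theta$, with $\hat D_N(\bar\theta)$ in place of $q_N$. The continuous updating estimator $\hat\theta_{CU}$ minimizes $f_N(\theta)'\hat V(\theta)^{-1}f_N(\theta)$ over $\Theta$.

**Theorem 6.** *Let Assumption 1 hold. For every $\lambda\in[0,\infty]$, $\hat\theta_D$ and $\hat\theta_{CU}$ are efficient, and $(\hat D_N'\hat V^{-1}\hat D_N)^{-1}\to_p\mathcal V$ when evaluated at either of them. If $\lambda=\infty$, then $\sqrt N\big(M_N(\bar\theta)-\bar\theta\big)\to_p0$.*

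**Proof.** In the Appendix. ∎

When $\lambda=\infty$, an ordinary second step from a $\sqrt N$-consistent start is consistent, in line with Kruiniger (2022). Theorem 6 shows that it only reproduces its starting value. The proof of efficiency rests on the invariance of continuous updating to transformations of the moments that depend on the parameter, see Hansen et al. (1996).

## 5 Conclusions

Under Assumptions 1 and 2a, whether the Sys estimator finds the robust moments depends on how $\sigma_\mu^2$ compares with $N$. Two steps suffice below the order $\sqrt N$ and full iteration suffices below the order $N$. Above that order, iteration fails with limiting probability at least one half.

This suggests three points for applied work with very heterogeneous panels. First, a rejection by the two step Hansen test need not indicate that mean stationarity fails. Second, numerical convergence of the iterations does not show that their limit is near the true value. Third, continuous updating, or one update of a $\sqrt N$-consistent estimator with $\hat D_N$, gives an efficient estimate without knowledge of $\sigma_\mu^2$.

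Our results are asymptotic and are not uniform as $\theta_0$ approaches one. We have not treated additional regressors or the non-linear moments of Ahn and Schmidt (1995).

## Appendix. Proofs

**Conventions.** Apart from $\bar\theta$ and the estimators based on it, all statistics are functions of $N$, $\sigma_\mu$ and one finite dimensional random vector. This vector contains $\psi_N$, the sums $N^{-1/2}\sum_i(x_{is}x_{it}-Ex_{is}x_{it})$, and the sample second moments of the variables $\xi_i$, $x_{it}$, $\xi_ix_{it}$ and $x_{is}x_{it}$. It converges in distribution by Assumption 1b. By Skorokhod's representation theorem we may assume that it converges almost surely, and we argue path by path. Constants in $O(\cdot)$ terms may depend on the path.

**Non-singularity.** For every $\theta$, the elements of $f_i(\theta)$ are linearly independent polynomials in $(y_{i1},\ldots,y_{iT})$. To see this, take a non-trivial linear combination and the largest index $t$ that occurs in it. The coefficient of $y_{it}$ is a non-trivial combination of $y_{i1},\ldots,y_{it-2},\Delta y_{it-1}$, so it is non-zero. Since $G(\theta)$ has full column rank and $(x_{i1},\ldots,x_{iT})$ has a density, $\Omega(\theta)$ is positive definite for all $\theta$.

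Similarly, $\det(f_1(\theta),\ldots,f_K(\theta))$ is almost surely a non-zero polynomial in $\theta$. The independent polynomial $\det(f_{K+1}(\theta),\ldots,f_{2K}(\theta))$ almost surely vanishes at none of its real roots. For $N\geq2K$, $\hat V(\theta)$ is therefore almost surely non-singular for all $\theta$ at once.

**Transformed moments.** For $\theta\neq1$, let $m_i(\theta)=B_N(\theta)f_i(\theta)$ stack
$$g_i(\theta),\qquad f^{Dif}_{i,1t}(\theta)/\sigma_\mu\quad(t=3,\ldots,T),\qquad f^{Lev}_{i,3}(\theta)/\big(\sigma_\mu(1-\theta)\big).$$
The square matrix $B_N(\theta)$ is invertible, because (2) lets us recover first the Dif and then the Lev moments recursively. A superscript $+$ pads a vector with $T-1$ zeros. Define
$$m_N=B_Nf_N,\qquad \Sigma_N=B_N\hat VB_N',\qquad p_N=-B_Nq_N,$$
$$\zeta_N(\theta)=\sqrt N\big[B_N(\theta)f_N(\theta_0)-\lambda_N(\theta-\theta_0)b_N^+\big].$$
Let $d_N=1$ if $\lambda<\infty$ and $d_N=\lambda_N$ if $\lambda=\infty$.

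**Lemma 1.** *Let Assumption 1 hold and let $U$ be as in Theorem 1.*

**i.** *There is a continuous, positive definite $\Lambda(\theta)$ on $\Theta$ such that, in $C^1(U)$,*
$$\Sigma_N\to\Sigma=\mathrm{diag}(\Omega,\Lambda),\qquad m_N\to-(\theta-\theta_0)j(\theta)^+,\qquad p_N/d_N\to p(\theta)^+ .$$

**ii.** *If $\lambda=\infty$, these three limits hold uniformly on $\Theta_N=\{\theta\in\Theta:\sigma_\mu|1-\theta|\geq N^{1/4}\}$.*

**iii.** *$\zeta_N$ converges in $C^1(U)$. Also $\zeta_N(\theta_0)=\sqrt Nm_N(\theta_0)\to\zeta_*\sim N(0,\Sigma(\theta_0))$, whose upper block is $\zeta$.*

**iv.** *$E(q_i)'E[f_i(\theta_0)f_i(\theta_0)']^{-1}E(q_i)\to1/\mathcal V$.*

**Proof of Lemma 1.** The upper block $g_i$ of $m_i$ depends only on the $x_{it}$. The lower block is the sum of $n_i(\theta)=\xi_i(\varepsilon_{i3},\ldots,\varepsilon_{iT},\Delta y_{i2})'$ and
$$\sigma_\mu^{-1}\Big(x_{i1}\varepsilon_{i3},\ldots,x_{i1}\varepsilon_{iT},\frac{\Delta y_{i2}(x_{i3}-\theta x_{i2})}{1-\theta}\Big)'.$$
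This last vector contributes $O(1/\sigma_\mu)$ to $m_N$ and $\Sigma_N$ in $C^1(U)$, and $O(N^{-1/4})$ uniformly on $\Theta_N$. Without it, $m_N$ and $\Sigma_N$ are polynomials in $\theta$ whose coefficients converge to their expectations. Independence and $E\xi_i=0$ give $En_i=0$ and $E[g_in_i']=0$. The matrix $\Lambda=E[n_in_i']$ is positive definite because $n_i$ is an invertible transformation of $\xi_i(\Delta y_{i2},\ldots,\Delta y_{iT})'$.

Differentiating (3) in $\theta^*$ shows that the upper block of $p_N$ is $\lambda_Nb_N$ plus a polynomial whose coefficients converge to those of $j(\theta)$. The lower block is $O\big(d_N/(\sigma_\mu|1-\theta|)\big)$, and its derivative on $U$ is $O(d_N/\sigma_\mu)$. This proves i and ii. The same calculation with expectations in place of averages proves iv.

By (3), the upper block of $\zeta_N(\theta)$ is $G(\theta)'\sqrt Nf_N^x(\theta_0)$, which converges because $Ef^x_N(\theta_0)=0$. Its other elements are $\psi_{N,t}-\theta_0\psi_{N,t-1}+O(1/\sigma_\mu)$ and $[(1-\theta_0)\psi_{N,2}+O(1/\sigma_\mu)]/(1-\theta)$, with remainders that do not depend on $\theta$. This proves iii. ∎

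**Lemma 2.** *Let Assumption 1 hold and let $\ell=(0',\psi_2,\ldots,\psi_{T-1})'$, with zeros in the Dif positions. There are a constant vector $a$ and a constant positive definite matrix $W$ such that $\eta_1=(1-\theta_0)a'W\ell/a'Wa$ has positive variance and, before restriction to $\Theta$,*
$$\frac{\hat\theta_1-\theta_0}{\lambda_N}\to\frac{(1-\theta_0)(a+\lambda\ell)'W\ell}{(a+\lambda\ell)'W(a+\lambda\ell)}\quad\text{if }\lambda<\infty,$$
$$\lambda_N(\hat\theta_1-1)\to\alpha=-(1-\theta_0)\frac{a'W\ell}{\ell'W\ell}\quad\text{if }\lambda=\infty .$$
*If $\lambda=0$, then $\widehat{\mathrm{var}}_1/\lambda_N^2\to\mathrm{var}(\eta_1)$.*

**Proof of Lemma 2.** Replace the instruments $(y_{i1},\ldots,y_{it-2})$ by $(y_{i1}/\sigma_\mu,\Delta y_{i2},\ldots,\Delta y_{it-2})$, and mark the resulting quantities with a tilde. This changes neither $\hat\theta_1$ nor $\widehat{\mathrm{var}}_1$. Since $y_{i1}/\sigma_\mu=\xi_i+x_{i1}/\sigma_\mu$, the weight matrix converges to a positive definite $W=\mathrm{diag}(W^{Dif},W^{Lev})$. With $\ell_N$ the sample version of $\ell$,
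$$-\tilde q_N=a+\lambda_N\ell_N+o(1),\qquad\tilde f_N(\theta_0)=(1-\theta_0)\lambda_N\ell_N+O(N^{-1/2}),$$
where $a=-\lim E\tilde q_i$. The Dif block of $a$ contains $-(1-\theta_0)\kappa$, so $a+\lambda\ell\neq0$. Its Lev block contains $\kappa$, so $a'W\ell$ has positive variance.

The first limit now follows from $N^{-1/2}=o(\lambda_N)$. For the second, linearity gives $\tilde f_N(1)=-(1-\theta_0)a+o(1)$, and $\hat\theta_1-1=-\tilde q_N'\tilde W_N\tilde f_N(1)/\tilde q_N'\tilde W_N\tilde q_N$. If $\lambda=0$, then $\hat\theta_1\to\theta_0$ and $\tilde V(\hat\theta_1)/\sigma_\mu^2\to(1-\theta_0)^2\mathrm{var}(\ell)$, which gives the last claim. ∎

**Proof of Theorem 1.** Since $f_N$ is linear and $B_N$ is invertible,
$$M_N(\theta)=\theta+\frac{p_N'\Sigma_N^{-1}m_N}{p_N'\Sigma_N^{-1}p_N}=\theta_0+\frac{p_N'\Sigma_N^{-1}\big[\lambda_N(\theta-\theta_0)b_N^++N^{-1/2}\zeta_N\big]}{p_N'\Sigma_N^{-1}p_N},\tag{8}$$
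with all functions evaluated at $\theta$. The vector $p(\theta)$ never vanishes: its linear block is non-zero if $\lambda<\infty$, and $b\neq0$ almost surely. Lemma 1 applied to the second expression gives part a. Applied to the first, it gives for every $\lambda$, in $C^1(U)$,
$$F_N(\theta)=d_N\big(M_N(\theta)-\theta\big)\to F(\theta)=-(\theta-\theta_0)\frac{\langle p(\theta),j(\theta)\rangle_\theta}{\|p(\theta)\|_\theta^2}.\tag{9}$$
It also gives $\sqrt NF_N(\theta_0)\to\langle p,\zeta\rangle/\|p\|^2$. For $\lambda=\infty$, (9) is (5), and Lemma 1.ii adds
$$\sup_{\theta\in\Theta_N}\big|\lambda_N(M_N(\theta)-\theta)-X(\theta)\big|\to0 .\tag{10}$$

On all of $\Theta$, the Cauchy-Schwarz inequality gives $(M_N(\theta)-\theta)^2\leq f_N'\hat V^{-1}f_N/q_N'\hat V^{-1}q_N$. The numerator is at most one because $\hat V-f_Nf_N'$ is positive semi-definite. The denominator is at least $q_N'G(G'\hat VG)^{-1}G'q_N$. For $\lambda=\infty$ this equals $\lambda_N^2(\|b\|^2_\theta+o(1))$ uniformly on $\Theta$. ∎

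**Proof of Theorem 2.** We omit the index $i$.

**a.** Scale the common variance to one. If $w(\theta_0)=0$, then $j=E[g(\theta_0)L]$ for some combination $L$ of the linear robust moments. Every combination $h'g(\theta_0)$ that is uncorrelated with those moments then has $h'j=0$. We construct one for which $h'j>0$.

For $t\geq2$, let $v_t(\theta)=(y_t-y_1)-\theta(y_{t-1}-y_1)$. Then $v_t-v_{t-1}=\varepsilon_t$ and $v_t(\theta_0)=u_t-(1-\theta_0)u_1$. The variables $v_2,\ldots,v_{T-3}$ span the same space $\mathcal P$ as $\Delta y_2,\ldots,\Delta y_{T-3}$, with $\mathcal P=\{0\}$ if $T=4$. Let $\sum_s\delta_sv_s(\theta_0)$ be the linear projection of $-(1-\theta_0)u_1$ on $\mathcal P$. Call its residual $e$ and put $\omega=Ee^2$. For $t\geq T-2$, let $\tilde v_t(\theta)=v_t(\theta)-\sum_s\delta_sv_s(\theta)$, so that $\tilde v_t(\theta_0)=u_t+e$. Define
$$g^*(\theta)=2\tilde v_T\varepsilon_{T-1}+\tilde v_{T-2}\varepsilon_T=2\tilde v_{T-1}\tilde v_T-\tilde v_{T-2}(\tilde v_{T-1}+\tilde v_T).$$
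The last quadratic moment in (2) equals $v_T\varepsilon_{T-1}+\theta\Delta y_{T-2}\varepsilon_T$. Hence $g^*(\theta)=h(\theta)'g(\theta)$ for a vector of polynomials $h$. At the true value,
$$g^*=2u_{T-1}u_T-u_{T-2}(u_{T-1}+u_T)+e(u_T+u_{T-1}-2u_{T-2}).$$

At $\theta_0$, each linear robust moment is a combination of $(u_{T-2}+e)(u_T-u_{T-1})$ and of products $Yu_t$ with $Y\in\mathcal P$. The covariance of $g^*$ with the first is $-1+1+\omega-\omega=0$. For $t\leq T-3$ we have $E[g^*Yu_t]=0$, because $E[g^*\mid u_1,\ldots,u_{T-3}]=0$. For $t\geq T-2$, $E[g^*Yu_t]$ is a multiple of $E[eY]=0$.

At $\theta_0$, and up to elements of $\mathcal P$, the derivatives of $\tilde v_{T-2}$, $\tilde v_{T-1}$ and $\tilde v_T$ are $0$, $-\tilde v_{T-2}$ and $-\tilde v_{T-1}-\theta_0\tilde v_{T-2}$. Elements of $\mathcal P$ are uncorrelated with the $\tilde v_t$. Therefore
$$h(\theta_0)'j=-E\dot g^*(\theta_0)=(\omega-1)+(2+\omega)+\theta_0(\omega-1)=1-\theta_0+\omega(2+\theta_0)>0 .$$

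**b.** Scale the data so that $\mathrm{var}(\Delta y_t)=1$. The first two autocorrelations of $\Delta y_t$ are $-r$ and $-r(1-2r)$. With $\pi=1-\theta$, the robust moments are
$$g_1=\Delta y_2(\Delta y_4-\theta\Delta y_3),\qquad g_2=\Delta y_3\Delta y_4+(1-2\theta)\Delta y_2\Delta y_3+\pi(\Delta y_3)^2-\theta\pi(\Delta y_2)^2 .$$
Taking expectations gives $j(\theta)=(-r,\pi)'$. The formula for normal fourth moments gives
$$\begin{aligned}\mathrm{var}(g_1)&=(1+r^2)\pi^2-(2+2r+4r^3)\pi+2+2r+4r^4,\\ \mathrm{cov}(g_1,g_2)&=-2r\pi^3+(2+6r^2)\pi^2-(3+r+4r^3)\pi+1+r-2r^2 .\end{aligned}$$
Now $w\det\Omega=\pi\Omega_{11}+r\Omega_{12}$. This expression does not change when a multiple of $j(\theta)j(\theta)'$ is added to $\Omega(\theta)$, so we may evaluate it with covariances. The result is
$$w\det\Omega=(1-r)\big[(1+r)\pi^3-2(1+r+r^2)\pi^2+(2+r)\pi+r(1+2r)\big]=(1-r)R(\theta).$$

For $\theta\in[0,1]$, the three terms in (6) are non-negative and the second is positive. For $\theta<0$, $R$ is concave in $r$. It is positive at $r=0$ and equals $2+3\theta-2\theta^3\geq2-\sqrt2$ at $r=1$, so it is positive for $r\in(0,1)$. For $\theta\geq1$ we have $\pi\leq0$. There the bracket has a positive derivative in $\pi$ and tends to $-\infty$ with $\pi$. Hence $R$ has one real root, which is simple and exceeds one. ∎

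**Proof of Theorem 3.**

**a.** Let $e_k=\hat\theta_k-\theta_0$. Lemma 2 gives $e_1=\lambda_N(\eta_1+o(1))$. For $\lambda=0$ we have $\rho(\theta_0)=\eta_2$ and $\nu_N(\theta_0)\to\nu$. If $e_{k-1}\to0$, then (4) gives
$$e_k=\lambda_N(\eta_2+o(1))e_{k-1}+N^{-1/2}(\nu+o(1)),$$
and the restriction to $\Theta$ does not bind for large $N$. By induction, for $k\geq2$,
$$e_k=\lambda_N^k(\eta_1\eta_2^{k-1}+o(1))+N^{-1/2}(\nu+o(1)).$$

**b.** With $\zeta_N$, $p_N$ and $\Sigma_N$ evaluated at $\hat\theta_{k-1}$,
$$J_k=\min_{\delta\in\mathbb R}\ (A_N-\delta p_N)'\Sigma_N^{-1}(A_N-\delta p_N),\qquad A_N=\sqrt N\lambda_Ne_{k-1}b_N^++\zeta_N .$$
By part a, $\sqrt N\lambda_Ne_{k-1}=\sqrt N\lambda_N^k(\eta_1\eta_2^{k-2}+o(1))+o(1)$. If $\gamma=0$, then $A_N\to\zeta_*$ and $p_N\to j^+$, which gives the $\chi^2(K-1)$ limit. If $\gamma=\infty$, then
$$J_k/(N\lambda_N^{2k})\to\eta_1^2\eta_2^{2k-4}\min_\delta\|b-\delta j\|^2 .$$
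This limit is almost surely positive. Indeed, $b\neq0$ has a zero linear block and $j$ does not, so the two vectors are linearly independent.

**c.** Differentiating (4) and using $N^{-1/2}=o(\lambda_N)$ gives $\dot M_N(\hat\theta_1)=\lambda_N(\eta_2+o(1))$. Lemma 1 gives $N\widehat{\mathrm{var}}_2\to\mathcal V$. Together with Lemma 2,
$$\widehat{\mathrm{var}}_W=N^{-1}(\mathcal V+o(1))+\lambda_N^4\big(\eta_2^2\,\mathrm{var}(\eta_1)+o(1)\big).$$
The corrected statistic converges to $\nu^2/\mathcal V$ if $\gamma=0$ and to $\eta_1^2/\mathrm{var}(\eta_1)$ if $\gamma=\infty$. In the latter case the uncorrected statistic is of exact order $N\lambda_N^4$. ∎

**Proof of Corollary 1.** If $\lambda=0$, Theorem 3a gives consistency. Applied along subsequences, it also shows that efficiency holds exactly when $\sqrt N\lambda_N^k\to0$, because $\eta_1\eta_2^{k-1}$ is non-constant and independent of $\nu$. Note that $\sqrt N\lambda_N^k=(\sigma_\mu^2/N^{1-1/k})^{k/2}$.

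If $\lambda=\infty$, Lemma 2 and Theorem 1b give $\hat\theta_k\to1$.

Let $0<\lambda<\infty$. For $\psi$ in a small ball around zero, Lemma 2 and (4) give $\hat\theta_k\to\theta_{(k)}$, where $\theta_{(1)}$ follows from Lemma 2 and $\theta_{(n+1)}-\theta_0=\lambda\rho(\theta_{(n)})(\theta_{(n)}-\theta_0)$. The limit is continuous in $\psi$ on this ball and satisfies $\theta_{(k)}-\theta_0=\lambda^k\eta_1\eta_2^{k-1}+O(|\psi|^{k+1})$. It therefore differs from $\theta_0$ on a non-empty open set, which has positive probability. ∎

**Proof of Theorem 4.** In (9), $F(\theta_0)=0$ and $\dot F(\theta_0)=-\langle p,j\rangle/\|p\|^2$. Here $\mathcal V\langle p,j\rangle$ equals $1+\lambda\eta_2$ if $\lambda<\infty$ and $\eta_2$ if $\lambda=\infty$, so it is almost surely non-zero. For large $N$, $F_N$ is then strictly monotone on a fixed neighborhood of $\theta_0$. It has exactly one zero $\theta_N^\circ$ there, and $\theta_N^\circ\to\theta_0$. The mean value theorem gives
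$$\sqrt N(\theta_N^\circ-\theta_0)=-\frac{\sqrt NF_N(\theta_0)}{\dot F(\theta_0)+o(1)}\to\frac{\langle p,\zeta\rangle}{\langle p,j\rangle}.$$
The conditional variance is $\|p\|^2/\langle p,j\rangle^2\geq\mathcal V$. Equality requires $p$ to be proportional to $j$, which almost surely fails for $\lambda>0$. This proves a.

For large $N$, $\dot M_N(\theta_N^\circ)>1$ if and only if $\langle p,j\rangle<0$. This proves b.

If $\lambda=0$, (4) shows that $M_N\to\theta_0$ and $\dot M_N\to0$ uniformly on a compact neighborhood of $\theta_0$. For large $N$, $M_N$ is a contraction of this neighborhood, which contains $\hat\theta_1$ and $\theta_N^\circ$. This proves c. ∎

**Proof of Theorem 5.**

**a.** Lemma 2 and Theorem 1b give $|\hat\theta_k-1|=O(k/\lambda_N)$ uniformly in $k$, which proves the first claim.

The event $\eta_2<0$ has probability one half, and on it $\dot X(\theta_0)>0$. There is then a $\delta>0$, depending on $\psi$, such that $[\theta_0-2\delta,\theta_0+2\delta]$ is interior to $\Theta$, excludes one, and has $(\theta-\theta_0)X(\theta)>0$ for $\theta\neq\theta_0$. For large $N$, the following hold:

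- $|\hat\theta_1-\theta_0|>\delta$.
- Every step is shorter than $\delta$.
- Every step from a point with $\delta\leq|\theta-\theta_0|\leq2\delta$ leads away from $\theta_0$, by (5).

Hence $\inf_k|\hat\theta_k-\theta_0|\geq\delta$. By Fatou's lemma, the upper limit in (7) is at most $\frac12+P(\eta_2<0,\ \delta<\epsilon)$. This tends to $\frac12$ as $\epsilon\downarrow0$.

**b.** We proceed in four steps.

**1.** *Almost surely, $X(1)\neq0$, all zeros of $X$ in $\Theta$ are simple, and $\alpha+nX(1)\neq0$ for $n=0,1,\ldots$*

By Assumption 2, $\beta'w(\theta_0)$ and $\beta'w(1)$ are almost surely non-zero. The rational function $w$ has finitely many zeros in $\Theta$, and at each of them $\beta'\dot w\neq0$ almost surely. The set $\{(\theta,\beta):w(\theta)\neq0,\ \beta'w(\theta)=0\}$ is a smooth manifold of dimension $T-3$. Its projection on $\beta$ is critical exactly where $\beta'\dot w(\theta)=0$. By Sard's theorem the critical values have measure zero, so the zeros of $X$ are almost surely simple.

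Next, $\alpha\neq0$ because $\eta_1\neq0$. Given $\beta$, the number $X(1)$ is fixed, while $\alpha$ is a rational function of $\psi_2$ that vanishes at infinity. For $n\geq1$, the equation $\alpha+nX(1)=0$ thus has finitely many solutions $\psi_2$. Since $\psi_2$ has a conditional density, the claim follows.

From here on we take $X(1)>0$. The other case is symmetric.

**2.** *For large $N$, all iterates lie in $\Theta_N$.*

The condition for $\theta\in\Theta_N$ is $\lambda_N|\theta-1|\geq N^{-1/4}$. By Lemma 2, (10), step 1 and induction, $\lambda_N(\hat\theta_k-1)\to\alpha+(k-1)X(1)\neq0$ for each fixed $k$. Choose $k_0$ such that this limit is positive. For large $N$, $\hat\theta_1,\ldots,\hat\theta_{k_0}$ lie in $\Theta_N$ and $\hat\theta_{k_0}>1$.

Choose $\delta_0>0$ with $X>0$ on $[1,1+\delta_0]$. By (10), points of $\Theta_N$ in this interval move to the right. Points beyond $1+\delta_0$ move by less than $\delta_0/2$. The iterations therefore never leave $\Theta_N\cap(1,\infty)$ after step $k_0$.

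**3.** *$\sup_k|\hat\theta_k-\vartheta(k/\lambda_N)|\to0$.*

The point $\vartheta_\infty=\vartheta(\infty)$ is the first zero of $X$ in $\Theta$ to the right of one, or the end point of $\Theta$ if there is none. Take $0<\delta<\vartheta_\infty-1$. If $\vartheta_\infty$ is interior to $\Theta$, take $\delta$ so small that $(\vartheta_\infty,\vartheta_\infty+\delta]$ lies in $\Theta$ and $X<0$ on it. This is possible because the zero is simple. Let $z_\delta$ be the finite time at which $\vartheta$ reaches $\vartheta_\infty-\delta/2$.

Put $E_k=|\hat\theta_k-\vartheta(k/\lambda_N)|$ and let $C$ be a Lipschitz constant of $X$ on $\Theta$. By step 2 and (10),
$$E_{k+1}\leq(1+C/\lambda_N)E_k+o(1/\lambda_N)$$
uniformly for $k\leq\lambda_Nz_\delta$. Since $E_1\to0$, the maximum of $E_k$ over this range tends to zero. At the end of the range, the iterate therefore lies in $I=\Theta\cap[\vartheta_\infty-\delta,\vartheta_\infty+\delta]$.

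For large $N$, all steps are shorter than $\delta/2$. Steps from points of $I$ at distance at least $\delta/2$ from $\vartheta_\infty$ lead towards $\vartheta_\infty$. Later iterates thus stay in $I$, as does $\vartheta$. Hence $\limsup_N\sup_kE_k\leq2\delta$, and $\delta$ can be taken arbitrarily small.

**4.** *Conclusion.* Step 3 gives the limit of $\hat\theta_{k_N}$. By (5), $\dot M_N\to1$ uniformly on $I$, so for large $N$ the restricted update is a non-decreasing map of $I$ into itself. Its orbits are monotone and converge. Thus $\hat\theta_\infty$ exists, and it tends to $\vartheta_\infty$ by step 3.

Finally, for either sign of $X(1)$, $\vartheta_\infty=\theta_0$ exactly when $X<0$ on $(\theta_0,1]$. Since $\beta'w(\theta_0)\neq0$, this is the same as $\beta'w>0$ on $[\theta_0,1]$. ∎

**Proof of Corollary 2.** For $T=4$, $\beta$ is a scalar normal variable with mean zero. By Theorem 2b, $X$ has the sign of $-\beta$ on $(\theta_0,\theta^\dagger)$ and vanishes at both end points. So $\vartheta(\infty)=\theta_0$ if $\beta>0$ and $\vartheta(\infty)=\theta^\dagger$ if $\beta<0$. If $\theta^\dagger$ is interior to $\Theta$, step 3 above shows that no iterate reaches the boundary for large $N$. The restricted and unrestricted iterations then coincide. ∎

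**Proof of Theorem 6.** Since $\dot m_i=\dot B_Nf_i+B_Nq_i$, the terms in $\dot B_N$ cancel on the right hand side of
$$B_N\hat D_N=\dot m_N-\Big[\frac1N\sum_i\dot m_im_i'\Big]\Sigma_N^{-1}m_N .$$
The matrix in brackets is bounded near $\theta_0$, by the expression for $m_i$ in the proof of Lemma 1. The convergence in that lemma is uniform near $\theta_0$. At any random $\theta_N\to_p\theta_0$ we therefore have $B_N\hat D_N\to_p-j^+$ and $\hat D_N'\hat V^{-1}\hat D_N\to_p1/\mathcal V$. A mean value expansion of $m_N$ gives
$$\sqrt N\hat D_N'\hat V^{-1}f_N=-\langle j,\sqrt Ng_N(\theta_0)\rangle+\big(\mathcal V^{-1}+o_p(1)\big)\sqrt N(\theta_N-\theta_0)+o_p(1),\tag{11}$$
where $g_N=G'f_N$. Taking $\theta_N=\bar\theta$ yields $\sqrt N(\hat\theta_D-\theta_0)=\mathcal V\langle j,\sqrt Ng_N(\theta_0)\rangle+o_p(1)\to_d\nu$.

The continuous updating objective function is $O_p(1/N)$ at $\theta_0$. It is bounded below by $g_N'(G'\hat VG)^{-1}g_N$, which converges uniformly on $\Theta$ to $(\theta-\theta_0)^2\|j(\theta)\|_\theta^2$. Hence $\hat\theta_{CU}$ is consistent. Its first order condition is $\hat D_N'\hat V^{-1}f_N=0$, so (11) gives efficiency.

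If $\lambda=\infty$, (9) and the limit of $\sqrt NF_N(\theta_0)$ give $F_N(\bar\theta)=O_p(N^{-1/2})$. Thus $\sqrt N(M_N(\bar\theta)-\bar\theta)=O_p(1/\lambda_N)$. ∎
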